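\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{obs}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\gu}{\mathtt{gu}}

\title{The Social Networks on Which Single-Peaked\\ Liquid Democracy Always Has an Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In liquid democracy, a voter may pass her vote to a neighbor in a social network, who may pass it on. Escoffier, Gilbert and Pass-Lanneau proved that single-peaked preferences over representatives guarantee an equilibrium when the network is complete. We determine all undirected networks that give this guarantee wherever the voters lie on the axis: they are the graphs whose blocks (biconnected components) are complete multipartite. On these networks, for single-peaked preferences, we also find in polynomial time an equilibrium that minimizes dissatisfaction, abstention or the largest voting power. Every other network fails already for preferences given by distances on a line. We further prove existence for single-peaked preferences when the network is a proper interval graph ordered by the axis. Finally, the connected networks that guarantee an equilibrium for general distance-based preferences are exactly the trees, the complete graphs and the cycle on four vertices.
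\end{abstract}

\section{Introduction}

\emph{Liquid Democracy} (LD) gives each voter the choice between casting her ballot and entrusting it to an acquaintance. Entrusted ballots can be forwarded, so they travel through a Social Network (SN) and are eventually cast by a voter called a \emph{guru}. A voter chooses only the first step of this journey, but she cares about where it ends. Delegations are in \emph{equilibrium} when nobody can obtain a better outcome by changing her own choice.

Equilibria need not exist, and Escoffier, Gilbert and Pass-Lanneau found two separate remedies. One can restrict the SN to a tree and allow all preferences~\cite{EGP19}. One can also restrict preferences, for instance to single-peaked ones, and assume that everybody knows everybody~\cite{EGP18}. The second remedy removes a defining feature of LD: in a complete SN, nobody needs an intermediary to reach her guru. This raises the question of how much of the completeness assumption is needed.

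We answer this question exactly. An undirected SN admits an equilibrium for every placement of the voters on the axis and every single-peaked profile if and only if each of its blocks is complete multipartite. The class contains all trees, all complete graphs and all complete bipartite graphs, and it is closed under gluing two graphs at a vertex. The four decision and optimization problems solved in~\cite{EGP18} for single-peaked voters remain polynomial on the whole class.

Two more results complete the picture. If acquaintance follows ideology, in the sense that a link between two voters forces links to all voters between them, then single-peakedness guarantees an equilibrium whatever the blocks are. For the distance-based preferences of~\cite{EGP18}, on the other hand, only one connected SN can be added to trees and complete graphs.

\section{Related Work}

We use the game of Escoffier et al.~\cite{EGP19}. They showed that, with unrestricted preferences, trees are the only connected SNs that always have an equilibrium, that equilibria on trees can be optimized in polynomial time, and that existence is NP-complete in general. Our starting point is their study of complete SNs~\cite{EGP18}, which proves existence for single-peaked, symmetrical and distance-based profiles. In the single-peaked case it applies Prisner's theorem that interval catch digraphs have kernels~\cite{Pri94}, and it optimizes by scanning the gurus along the axis.

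Other delegation games have been studied by Bloembergen et al.~\cite{BGL19}, whose voters seek accuracy, by Noel et al.~\cite{NSV21}, who consider approximate equilibria, and by Brill et al.~\cite{BCG26}, whose delegations serve as defaults. The present game is also a terminal game on a graph, in which one stationary strategy profile must be stable from all starting vertices at once. Boros et al.~\cite{BFGV24} proved that terminal games on symmetric digraphs have a stationary Nash equilibrium for a given starting vertex. Bruy\`ere et al.~\cite{BLPR} gave conditions on preferences that yield uniform memoryless weak subgame perfect equilibria. We know of no earlier characterization of the SNs that are stable for single-peaked or distance-based voters.

Our proofs build on several known ideas. Lemma~\ref{lem:kernel} extends Prisner's theorem, and the first case of its proof is the familiar elimination of an interval that ends first (see also~\cite{FHJ21}). Lemma~\ref{lem:glue} generalizes the existence theorem for trees. Our optimization algorithm combines a scan of the axis, as in~\cite{EGP18}, with a recursion on a tree, as in~\cite{EGP19}. Section~\ref{sec:aligned} composes two order-reversing maps and applies Tarski's theorem~\cite{Tar55}, as is done for stable matchings~\cite{Fle03}.

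\section{Notations, Settings and Overview of the Results}

\subsection{Delegations on a Network}

The SN is an undirected graph $G$ on the voters $\N=\{1,\dots,n\}$. Voter $v$ has a strict linear order $\succ_v$ on $\N\cup\{0\}$, in which $v$ stands for voting and $0$ for abstaining. Let $f^*_v$ be the better of $v$ and $0$ in this order. She is an \emph{abstainer} if $f^*_v=0$, and she \emph{accepts} $g$ if $g\succ_v f^*_v$.

A \emph{delegation function} $d$ maps each voter to herself, to a neighbor, or to $0$. If following $d$ from $v$ leads to a voter $g$ with $d(g)=g$, then $g$ is a guru and $\gu(v,d)=g$. Otherwise $\gu(v,d)=0$. As in~\cite{EGP19}, $d$ is an \emph{equilibrium} if every voter $v$ weakly prefers $\gu(v,d)$ to $f^*_v$ and to $\gu(u,d)$ for each neighbor $u$.

We will work with the vector of gurus, and we will need to replace $f^*$ by other vectors.

\begin{definition}
Let $H$ be an induced subgraph of $G$, and give each voter $v$ of $H$ a \emph{fallback} $f_v\in\N\cup\{0\}$. An assignment of \emph{values} $x_v\in\N\cup\{0\}$ to the voters of $H$ is \emph{$f$-stable} if, for each voter $v$ of $H$:
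\begin{itemize}
\item[(S1)] $x_v\succeq_v f_v$;
\item[(S2)] $x_v\succeq_v x_u$ for every neighbor $u$ of $v$ in $H$;
\item[(S3)] some path of $H$, possibly of length zero, whose vertices all have value $x_v$, joins $v$ to a voter $w$ with $f_w=x_v$.
\end{itemize}
\end{definition}

We say that $v$ \emph{holds} $x_v$ and \emph{sees} the values held by her neighbors.

\begin{obs}
The vectors $(\gu(v,d))_{v\in\N}$ of the equilibria $d$ are the $f^*$-stable assignments on $G$.
\end{obs}

Indeed, for $f=f^*$ and given (S1), condition (S3) says that the holders of each nonzero value $g$ in use form a connected set containing $g$. They can then delegate along a spanning tree rooted at $g$, while the holders of $0$ abstain.

\subsection{Restrictions and Problems Investigated}

An \emph{axis} is a linear order $<$ on the voters. Following~\cite{EGP18}, a profile is \emph{Single-Peaked} (SP) on this axis if $j\succ_v k$ whenever $v<j<k$ or $k<j<v$. Voting and abstaining may be ranked anywhere. When an SP profile is given, we number the voters along its axis. For $y\in\N\cup\{0\}$, the set
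\[
I_v(y)=\{v\}\cup\{g\in\N : g\succeq_v y\}
\]
is then an interval. It contains $v$, and it contains $y$ if $y\neq0$.

A profile is \emph{Distance-Based} (DB) if there are a metric on $\N$ and thresholds $\rho_v\ge0$ such that each $v$ accepts exactly the other voters within distance $\rho_v$ of her. A \emph{line profile} is a DB profile in which the voters are distinct points of $\mathbb R$, rank the other voters by increasing distance, and rank abstention last. Line profiles are thus both SP and DB, and have no abstainers.

A \emph{block} of $G$ is a maximal connected subgraph without a cut vertex. A graph is \emph{complete multipartite} if its vertices split into \emph{parts} so that two vertices are adjacent exactly when they lie in different parts. Equivalently, no three vertices induce exactly one edge. A \emph{kernel} of a digraph is a set $K$ that spans no arc and such that every vertex outside $K$ has an arc into $K$.

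Besides existence, we consider the four problems of~\cite{EGP18}. \textbf{MEMB} asks whether a given voter is a guru in some equilibrium. The others ask for an equilibrium that minimizes the sum of the ranks that voters give to their values (\textbf{MINDIS}), the largest number of voters with the same guru (\textbf{MINMAXVP}), or the number of voters with value $0$ (\textbf{MINABST}).

\subsection{Summary of the Results}

Table~\ref{tab} compares our characterizations with the known one for unrestricted preferences. Section~\ref{sec:aligned} adds a sufficient condition for the case where the axis is fixed together with the SN. Proofs that are not in the main text are given in full in the appendices.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|p{5.4cm}|p{4cm}|}
\hline
Preferences & An equilibrium always exists iff & The four problems on these SNs\\
\hline
Unrestricted & each component is a tree \cite{EGP19} & Polynomial \cite{EGP19}\\
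\hline
DB & each component is a tree, a complete graph or a $4$-cycle (Theorem~\ref{th:db}) & NP-hard \cite{EGP18}\\
\hline
SP, any axis & each block is complete multipartite (Theorem~\ref{th:main}) & Polynomial (Theorem~\ref{th:opt})\\
\hline
\end{tabular}
\caption{The SNs that guarantee an equilibrium.}\label{tab}
\end{table}

\section{Single-Peaked Preferences}\label{sec:sp}

\begin{theorem}\label{th:main}
For an undirected SN $G$, the following statements are equivalent.
\begin{itemize}
\item[(i)] For every axis, every SP profile has an equilibrium on $G$.
\item[(ii)] Every line profile has an equilibrium on $G$.
\item[(iii)] Every block of $G$ is complete multipartite.
\end{itemize}
When they hold, an equilibrium of an SP profile, given with its axis, can be computed in polynomial time.
\end{theorem}

Clearly (i) implies (ii). The next two subsections prove that (ii) implies (iii) and that (iii) implies (i).

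\subsection{Networks without Equilibrium}

\begin{pro}\label{pro:bad}
If some block of $G$ is not complete multipartite, then some line profile has no equilibrium on $G$.
\end{pro}

\begin{proof}
Such a block $B$ contains a vertex $s$ and an edge whose ends are distinct from $s$ and not adjacent to it. Remove $s$ and its neighbors from $B$, and let $C$ be the component of this edge. No single vertex covers all edges between $C$ and the neighbors of $s$ in $B$: as $|C|\ge2$, it would be a cut vertex of $B$. By K\H{o}nig's theorem, two of these edges are disjoint. Joining them through $C$ and through $s$ gives a cycle
\[
s,\ r,\ a,\ b,\ q_1,\dots,q_m\qquad(m\ge1)
\]
in which $s$ is adjacent to neither $a$ nor $b$. Define a line profile as follows.
\begin{center}
\begin{tabular}{l|cccccc}
voter & $q_j$ & $b$ & $a$ & $s$ & $r$ & all others\\ \hline
position & $-3^j$ & $0$ & $2$ & $3$ & $7$ & $12,13,\dots$\\
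threshold & $3^j$ & $2$ & $1$ & $3$ & $4$ & $0$\\
accepts & $b,q_1,\dots,q_{j-1}$ & $a$ & $s$ & $a,b$ & $s$ & nobody
\end{tabular}
\end{center}
In an equilibrium, each voter votes or holds a guru that she accepts. We obtain three incompatible statements.

First, $b$ votes if and only if $a$ does not, since $a$ is her neighbor and the only voter she accepts.

Second, $a$ votes if and only if $s$ does not. Indeed, $a$ accepts only $s$, and if $s$ votes then $r$ holds $s$, so that $a$ sees $s$.

Third, $s$ votes if and only if $b$ does not. If $b$ votes, then $q_1,\dots,q_m$ all hold $b$ by induction, so $s$ sees $b$ and does not vote. If $b$ does not vote, then $s$ votes or holds $a$. But only $a$, $b$ and $s$ can hold $a$, and $s$ is adjacent to neither of the other two. Hence $s$ votes by (S3).
\end{proof}

In particular, a cycle of five voters is already unstable. On arbitrary SNs, single-peakedness does not make the existence problem tractable either.

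\begin{pro}
Deciding whether an SP profile has an equilibrium on a given SN is NP-complete.
\end{pro}

\begin{proof}
Membership in NP is clear. We reduce from the existence of a kernel in a loopless digraph~\cite{Chv73}. For each vertex $v$, create a voter $s_v$ who is not an abstainer and accepts all other voters. For each arc $(u,v)$, create an abstainer $r_{uv}$ adjacent to $s_u$ and $s_v$. On the axis, put the voters $r_{uv}$ immediately after $s_v$, and let $r_{uv}$ accept only $s_v$ and the abstainers between them. These conditions extend to an SP profile. In an equilibrium, $r_{uv}$ holds $s_v$ if $s_v$ votes, and holds $0$ otherwise. So $s_u$ votes exactly when no $s_v$ with $(u,v)$ an arc votes, and the gurus form a kernel. Conversely, a kernel gives an equilibrium in which each remaining $s_u$ takes the best guru that she sees.
\end{proof}

\subsection{Existence of Equilibria}

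Fix an SP profile. Fallbacks on an induced subgraph $H$ are \emph{admissible} if, for each voter $v$ of $H$, we have $f_v\succeq_v0$ and $f_v$ is not a voter of $H$ other than $v$. Note that $f^*$ is admissible. Call $H$ \emph{solvable} if it has an $f$-stable assignment for all admissible $f$. We show that complete multipartite graphs are solvable, and then that solvability survives gluing at a vertex.

In a complete multipartite graph, a guru without followers is hidden from her own part. As soon as one neighbor follows her, everybody sees her. We therefore look for a kernel among pairs made of a guru and a follower. Such a pair breaks up if either member sees something better, and the gurus that cause this form a union of two overlapping intervals, with one exception. The follower's own position may be missing from the union, since she may rank voting below gurus on both sides of her. This leads to the following objects.

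\begin{definition}
A \emph{punctured family} is a finite set of items. Item $a$ has an interval of integers $[l_a,r_a]$, a \emph{point} $p_a$ in this interval, and possibly one \emph{hole} $h_a\ne p_a$ in it. Let $S_a$ be the interval without its hole. We require:
\begin{itemize}
\item[(P)] if $p_b=h_a$, then $[p_a,r_a]\subseteq S_b$ when $h_a>p_a$, and $[l_a,p_a]\subseteq S_b$ when $h_a<p_a$.
\end{itemize}
The digraph of the family has an arc $a\to b$ when $a\neq b$ and $p_b\in S_a$.
\end{definition}

\begin{lemma}\label{lem:kernel}
The digraph of a punctured family has a kernel, which can be found in polynomial time.
\end{lemma}

Families with distinct points and no holes give the interval catch digraphs. The lemma is proved in Appendix~\ref{app:kernel}.

\begin{lemma}\label{lem:multi}
Every complete multipartite induced subgraph $H$ is solvable, in polynomial time.
\end{lemma}

\begin{proof}
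Let $f$ be admissible. Create an item for each ordered pair $(u,z)$ of adjacent voters of $H$ with $f_u\succ_z f_z$. This forces $f_u\ne0$. The point of the item is $f_u$, and its interval is $I_u(f_u)\cup I_z(f_u)$. It has a hole at $z$ if $f_z=z$ and $z\notin I_u(f_u)$, and no hole otherwise.

To check (P), let $a=(u,z)$ have a hole, say with $z>f_u$; the other case is symmetric. The interval $I_u(f_u)$ lies to the left of $z$, so $[p_a,r_a]\subseteq I_z(f_u)\subseteq I_z(z)$. By admissibility, an item $b$ with point $z$ has the form $(z,w)$, and then $I_z(z)\subseteq S_b$. So the family is punctured. Moreover, for every item $(u,z)$ and every nonzero fallback $g$,
\begin{equation}\label{eq:meaning}
g\in S_{(u,z)}\iff g\succeq_u f_u\ \text{ or }\ g\succeq_z f_u .
\end{equation}
This is immediate if $g\notin\{u,z\}$. If $g=u$, then $f_u=u$ and both sides hold. If $g=z$, then $f_z=z$, so $f_u\succ_z g$, and both sides say that $z\in I_u(f_u)$.

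Let $K$ be a kernel and $X$ the set of points of its items. Let $x_v$ be the best element of $X\cup\{f_v\}$ for $v$. Then (S1) holds.

For (S3), suppose that $x_v\ne f_v$. Then $x_v=f_u$ for some $(u,z)\in K$. As $K$ spans no arc, \eqref{eq:meaning} shows that $u$ and $z$ prefer $f_u$ to every other element of $X$. Hence $x_u=x_z=f_u$. These two voters are in different parts, so $v$ is adjacent to one of them. This gives the required path to $u$.

For (S2), suppose that $x_u\succ_v x_v$ for a neighbor $u$ of $v$. Then $x_u\notin X$, so $x_u=f_u$. Since $f_u\succ_v x_v\succeq_v f_v$, the pair $(u,v)$ is an item, and it is not in $K$. It has an arc into $K$, so by \eqref{eq:meaning} some $g\in X$ satisfies $g\succ_u x_u$ or $g\succ_v x_u\succ_v x_v$. Both contradict the definition of $x$.
\end{proof}

The next lemma does not use single-peakedness. It shows that everything lying behind a cut vertex can be replaced by a single fallback for that vertex.

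\begin{lemma}\label{lem:glue}
Let $H$ be the union of two solvable graphs $H_1$ and $H_2$ that share exactly one vertex $c$. Then $H$ is solvable.
\end{lemma}

\begin{proof}
Let $f$ be admissible on $H$. Let $Y$ be the set of fallbacks $y$ of voters of $H_1$ with $y\succeq_c f_c$. For each $y\in Y$, replace the fallback of $c$ by $y$. The resulting fallbacks on $H_2$ are admissible, so we can fix a stable assignment $x^y$ on $H_2$ for them. Call $y$ \emph{good} if $x^y_c=y$.

If all of $Y$ is good, put $y^*=f_c$. Otherwise, let $y^*$ be the element that $c$ likes best among those that are not good. Put $o=x^{y^*}_c$. Then $o\succeq_c y^*\succeq_c f_c$, and every $y\in Y$ with $y\succ_c o$ is good. Also, $x^{y^*}$ is $f$-stable on $H_2$. This is clear in the first case. In the second, $c$ does not hold $y^*$, so no path in (S3) ends at $c$. In particular, $o$ is the original fallback of a voter of $H_2$.

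Now give $c$ the fallback $o$ in $H_1$. These fallbacks are admissible; let $x$ be stable for them on $H_1$.

If $x_c=o$, extend $x$ to $H_2$ by $x^{y^*}$. Paths of (S3) in $H_1$ that end at $c$ continue along the path of $c$ in $H_2$.

Otherwise $y=x_c$ satisfies $y\succ_c o$ and is the fallback of another voter of $H_1$. So $y$ belongs to $Y$ and is good, and we extend $x$ by $x^y$. No path of (S3) in $H_1$ ends at $c$, and paths in $H_2$ that end at $c$ continue along the path of $c$ in $H_1$.

In both cases (S3) holds for $f$. Conditions (S1) and (S2) are inherited from the two pieces.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th:main}]
Assume (iii), and treat each component separately. If it is a single block, apply Lemma~\ref{lem:multi}. Otherwise let $H_2$ be a block containing only one cut vertex, let $H_1$ be the union of the other blocks, and apply Lemmas~\ref{lem:multi} and~\ref{lem:glue} with induction. Each step solves $H_2$ at most $n$ times and recurses only once on $H_1$, so the total time is polynomial.
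\end{proof}

\subsection{Equilibria and Optimization}

The construction above finds one equilibrium. We can also optimize over all of them.

\begin{theorem}\label{th:opt}
Suppose that every block of $G$ is complete multipartite. Given an SP profile with its axis, integer costs $\kappa_v(y)$ for $v\in\N$ and $y\in\N\cup\{0\}$, and an integer $W$, one can minimize $\sum_v\kappa_v(\gu(v,d))$ in polynomial time over the equilibria $d$ in which each guru represents at most $W$ voters, or report that there is none. Hence \textbf{MEMB}, \textbf{MINDIS}, \textbf{MINMAXVP} and \textbf{MINABST} are polynomial on these instances.
\end{theorem}

On a complete SN, each voter chooses between the two gurus nearest to her~\cite{EGP18}. Here a voter may reach past many gurus that are hidden from her part. Appendix~\ref{app:opt} groups such gurus into runs and shows that each voter depends on a bounded number of runs. We have not tried to optimize the exponent of the resulting algorithm, which is large.

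\section{Networks Aligned with the Axis}\label{sec:aligned}

\subsection{Definition}

The counterexamples of Proposition~\ref{pro:bad} choose the positions of the voters against the SN. We now let the two agree. An SN is \emph{aligned} with an axis if, whenever $i<j<k$ and $i$ is adjacent to $k$, voter $j$ is adjacent to both. These SNs are the proper interval graphs with their natural order. An example is obtained by placing the voters on a line and linking those within a fixed distance. Aligned SNs can violate condition (iii) of Theorem~\ref{th:main}: take five voters, with $i$ and $j$ linked when $|i-j|\le2$.

\subsection{Existence of Equilibria}

\begin{theorem}\label{th:aligned}
If a profile is SP on an axis and the SN is aligned with this axis, then an equilibrium exists. Given the axis, it can be computed in polynomial time.
\end{theorem}

We first describe how two gurus share the voters between them. Add two isolated dummies $-\infty$ and $+\infty$ at the ends of the axis and at the bottom of every ranking. Let $M$ consist of the dummies and the non-abstainers. For $k<k'$ in $M$, write $(k,k')$ for the set of voters strictly between them.

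Given $R\subseteq(k,k')$, call a voter of $(k,k')$ a \emph{relay of $k$} if she accepts $k$ and, in case she has a neighbor in $R\cup\{k'\}$, prefers $k$ to $k'$. Let $\varphi_{kk'}(R)$ be the set of relays of $k$ that are reachable from $k$ through relays of $k$. Define $\psi_{kk'}(L)$ in the same way for $L\subseteq(k,k')$, exchanging the roles of $k$ and $k'$.

Both maps reverse inclusion. So $\varphi_{kk'}\circ\psi_{kk'}$ has a greatest fixed point $L_{kk'}$, which can be found by iteration and contains every set $L$ with $L\subseteq\varphi_{kk'}(\psi_{kk'}(L))$~\cite{Tar55}. Put $R_{kk'}=\psi_{kk'}(L_{kk'})$. The two sets are disjoint, since a common member would prefer each of $k,k'$ to the other. The next lemma says that a guru gains ground when her rival moves away.

\begin{lemma}\label{lem:compare}
For $k<i<k'$ in $M$:
\begin{itemize}
\item[(a)] $L_{ki}\subseteq L_{kk'}$ and $R_{kk'}\cap(k,i)\subseteq R_{ki}$;
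\item[(b)] $R_{ik'}\subseteq R_{kk'}$ and $L_{kk'}\cap(i,k')\subseteq L_{ik'}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:aligned}]
Define a digraph on the non-abstainers. For $k<k'$, put $k'\to k$ if $k'$ accepts $k$ and has a neighbor in $L_{kk'}\cup\{k\}$. Put $k\to k'$ if $k$ accepts $k'$ and has a neighbor in $R_{kk'}\cup\{k'\}$.

If $k'\to k$ and $k<i<k'$, then $k'\to i$. Indeed, $k'$ accepts $i$ by single-peakedness. Her neighbor in $L_{kk'}\cup\{k\}$ either lies to the right of $i$, and is then in $L_{ik'}$ by (b), or does not, and then $k'$ is adjacent to $i$. Likewise, $k\to k'$ implies $k\to i$ by (a). So this is an interval catch digraph, and it has a kernel $K$.

Let the members of $K$ vote. Between consecutive members $k<k'$ of $K\cup\{\pm\infty\}$, give the value $k$ to $L_{kk'}$, the value $k'$ to $R_{kk'}$, and $0$ to the other voters. The holders of each guru are connected. Moreover:
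\begin{itemize}
\item[($*$)] if $v\in(k,k')$ accepts $k$ and has a neighbor in $L_{kk'}\cup\{k\}$, then $x_v\succeq_v k$.
\end{itemize}
Indeed, either $v$ is in $L_{kk'}$, or she prefers $k'$ and has a neighbor in $R_{kk'}\cup\{k'\}$, which puts her in $R_{kk'}$. The same holds with the sides exchanged.

A non-abstainer $i\in(k,k')$ has an arc into $K$, hence to $k$ or $k'$. By Lemma~\ref{lem:compare} and ($*$), she holds a guru that she accepts. So only abstainers hold $0$, and (S1) and (S3) follow.

It remains to check (S2). A voter $v\in(k,k')$ is content with respect to her neighbors in $[k,k']$, by (S1) and ($*$). If she has a neighbor $u<k$, then she is adjacent to $k$, and either $x_u=0$ or $x_v\succeq_v k\succeq_v x_u$. Now let a guru $k'$ see another guru $g<k'$, and let $k$ be the guru preceding $k'$. Then $g\le k$, and by alignment $k'$ has a neighbor in $L_{kk'}\cup\{k\}$. As there is no arc $k'\to k$, we get $k'\succ_{k'}k\succeq_{k'}g$. The right side is symmetric in both cases.
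\end{proof}

\section{Distance-Based Preference Profiles}

General DB profiles leave much less room than SP ones.

\begin{theorem}\label{th:db}
Every DB profile has an equilibrium on an undirected SN $G$ if and only if each component of $G$ is a tree, a complete graph or a cycle on four vertices.
\end{theorem}

\begin{proof}
We may assume that $G$ is connected. Trees have an equilibrium for all profiles~\cite{EGP19}, and complete graphs for all DB profiles~\cite{EGP18}.

Consider a $4$-cycle. If all voters are abstainers, let them abstain. Otherwise let $k$ be a non-abstainer with the smallest threshold. Every non-abstainer accepted by $k$ then accepts $k$. Let $u,v$ be her neighbors and $w$ the last voter. For $i\in\{u,v\}$, let $y_i$ be the better of $k$ and $f^*_i$ for $i$. Put $x_k=k$, let $w$ take her favorite among $f^*_w,y_u,y_v$, and let each $i\in\{u,v\}$ take the better of $y_i$ and $x_w$. All conditions hold, except perhaps (S2) at $k$. If it fails, $k$ sees a guru that she accepts, and this guru accepts $k$. A neighbor who accepts $k$ does not vote, so this guru is $w$. As $w$ votes although she accepts $k$, we have $y_u,y_v\ne k$, and no other voter holds $k$. Changing $x_k$ to $w$ now gives an equilibrium, because $u$ and $v$ already saw $w$.

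Conversely, let $G$ be none of the listed graphs. If $G$ is a cycle, its length is at least five and Proposition~\ref{pro:bad} applies. Otherwise there is a voter $z$ with distinct neighbors $a,b,g$ such that $a$ is not adjacent to $b$ and some path from $a$ to $g$ avoids $z$ and $b$. To see this when $G$ has a triangle, take a maximal clique of size at least three. Choose $b$ outside it with a neighbor $z$ in it, a non-neighbor $a$ of $b$ in it, and a third member $g$. When $G$ has no triangle, take a shortest cycle, a voter $b$ outside it with a neighbor $z$ on it, and the two neighbors $a,g$ of $z$ on the cycle.

Let nobody be an abstainer. Voter $a$ accepts only $b$. The other voters of the path, including $g$, accept only $a$. Voter $z$ accepts only $g$ and $b$, and prefers $g$. The remaining voters accept nobody. Acceptance is acyclic, so we can number the voters in such a way that each accepts only smaller numbers. Put $\rho_i=1+i/(n+1)$. Let the distance between $i$ and $j$ be $\rho_i$ if $i$ accepts $j$, and $2$ if neither accepts the other. All these distances lie in $[1,2]$, so they form a metric, and the profile is DB.

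In an equilibrium $b$ votes, and $g$ votes exactly when $a$ does not. If $a$ votes, then $z$ holds $b$, so $a$ sees $b$ and would delegate. If $a$ does not vote, she holds $b$ while $z$ holds $g$. Then $a$ and $b$ are the only holders of $b$, contradicting (S3).
\end{proof}

\section{Conclusion and Future Work}

For SP and for DB preferences, we have identified all undirected SNs that guarantee an equilibrium. In the SP case the answer depends only on the blocks, and the optimization problems stay tractable on every SN that gives the guarantee for all axes.

Three questions remain open. The first is to characterize the pairs of an SN and a fixed axis that guarantee an equilibrium; Theorems~\ref{th:main} and~\ref{th:aligned} give two incomparable sufficient conditions. The second is to find the stable SNs for the symmetrical profiles of~\cite{EGP18}. The third concerns dynamics. Best responses can cycle for SP voters even on a complete SN~\cite{EGP18}, and we do not know whether, on the SNs of Theorem~\ref{th:main}, some sequence of best responses leads from every starting point to an equilibrium.

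\begin{thebibliography}{BFGV24}\small
\bibitem[BCG+26]{BCG26} M. Brill, R. Colley, A.-M. George, G. Lisowski, G. Papasotiropoulos and U. Schmidt-Kraepelin. Cycles in liquid democracy: a game-theoretic justification. arXiv:2607.12610, 2026.
\bibitem[BFGV24]{BFGV24} E. Boros, P. G. Franciosa, V. Gurvich and M. Vyalyi. Deterministic $n$-person shortest path and terminal games on symmetric digraphs have Nash equilibria in pure stationary strategies. \emph{International Journal of Game Theory}, 53, 2024.
\bibitem[BGL19]{BGL19} D. Bloembergen, D. Grossi and M. Lackner. On rational delegations in liquid democracy. \emph{AAAI}, 2019.
\bibitem[BLPR16]{BLPR} V. Bruy\`ere, S. Le Roux, A. Pauly and J.-F. Raskin. On the existence of weak subgame perfect equilibria. arXiv:1612.01402, 2016.
\bibitem[Chv73]{Chv73} V. Chv\'atal. On the computational complexity of finding a kernel. Report CRM-300, Universit\'e de Montr\'eal, 1973.
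\bibitem[EGP18]{EGP18} B. Escoffier, H. Gilbert and A. Pass-Lanneau. Iterative delegations in liquid democracy with restricted preferences. arXiv:1809.04362, 2018.
\bibitem[EGP19]{EGP19} B. Escoffier, H. Gilbert and A. Pass-Lanneau. The convergence of iterative delegations in liquid democracy in a social network. arXiv:1904.05775, 2019.
\bibitem[FHJ21]{FHJ21} M. C. Francis, P. Hell and D. Jacob. On the kernel and related problems in interval digraphs. \emph{ISAAC}, 2021.
\bibitem[Fle03]{Fle03} T. Fleiner. A fixed-point approach to stable matchings and some applications. \emph{Mathematics of Operations Research}, 28, 2003.
\bibitem[NSV21]{NSV21} J. A. Noel, M. Suzuki and A. Vetta. Pirates in Wonderland: liquid democracy has bicriteria guarantees. arXiv:2105.05142, 2021.
\bibitem[Pri94]{Pri94} E. Prisner. Algorithms for interval catch digraphs. \emph{Discrete Applied Mathematics}, 51, 1994.
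\bibitem[Tar55]{Tar55} A. Tarski. A lattice-theoretical fixpoint theorem and its applications. \emph{Pacific Journal of Mathematics}, 5, 1955.
\end{thebibliography}

\appendix
\section{Appendix of Section~\ref{sec:sp}}

\subsection{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

We use induction on the number of items plus the number of holes. The empty family is trivial. For an item $b$, put $e_b=h_b-1$ if $b$ has a hole to the right of its point, and $e_b=r_b$ otherwise. Choose an item $a$ that minimizes $e_a$, and write $e=e_a$. Then $p_a\le e$, and every item $b$ satisfies:
\begin{itemize}
\item[(F1)] $r_b\ge e$, and $[p_b,e]\subseteq S_b$ if $p_b\le e$;
\item[(F2)] if $b$ has a hole $h_b\le e$, then $h_b<p_b$.
\end{itemize}

\paragraph{Case 1: $e=r_a$.}
Let $D$ be the set of items $b$ with $p_a\in S_b$. It contains $a$. The other items form a punctured family; let $K$ be a kernel of it. If $a$ has no arc into $K$, then $K\cup\{a\}$ is a kernel of the whole family.

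Otherwise $a\to w$ for some $w\in K$, so $p_w\le e$. As $w\notin D$, (F1) gives $p_a<p_w$. For $b\in D$ we thus have $l_b\le p_a<p_w\le e\le r_b$. If $p_w$ were the hole of $b$, then (F2) and (P) would give $p_a\in[l_b,p_b]\subseteq S_w$, contradicting $w\notin D$. So $b\to w$ for all $b\in D$, and $K$ is a kernel of the whole family.

\paragraph{Case 2: $h_a=e+1$.}
Now let $D$ be the set of items whose hole is $p_a$. For $b\in D$, (F2) gives $p_a<p_b$, and (P) gives $[l_b,p_b]\subseteq S_a$. This interval contains $p_a$ and avoids $e+1$, so $p_b\le e$. Modify the family as follows:
\begin{itemize}
\item delete all items whose point is $h_a$;
\item give $a$ the interval $[p_a,r_a]$, with no hole;
\item give each $b\in D$ the interval $[p_a+1,r_b]$, with no hole.
\end{itemize}

The new family is smaller in the sense of the induction, and it satisfies (P). Indeed, the items that still have a hole are unchanged, and no hole is at $p_a$. If a hole is at $p_b$ with $b\in D$, the interval that (P) requires inside $S_b$ contains $p_b$ and avoids $p_a$. It therefore lies inside $[p_a+1,r_b]$.

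Let $K$ be a kernel of the new family. The modification creates no arc. An arc lost between remaining items goes from $D\cup\{a\}$ to an item $c$ with $p_c<p_a$. Such an item is unchanged, so by (F1) the reverse arc is present in the new family. Hence $K$ spans no arc of the original digraph, and every remaining item outside $K$ has an original arc into $K$.

Finally, $K$ contains $a$ or a new out-neighbor of $a$, hence an item whose point is in $[p_a,r_a]$. By (P), every deleted item has an arc to it. So $K$ is a kernel of the original digraph.

Each case makes one recursive call, which gives a polynomial algorithm.\qed

\subsection{Proof of Theorem~\ref{th:opt}}\label{app:opt}

Components can be treated separately, so let $G$ be connected with $n\ge2$.

\paragraph{Conditions on blocks.}
The \emph{gate} of a voter $g$ in a block $B$ is the unique vertex of $B$ closest to $g$ in $G$. Every path from $B$ to $g$ passes through it. An assignment $x$ is $f^*$-stable if and only if it satisfies (S1) and, in every block $B$:
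\begin{itemize}
\item[(B1)] for each value $g\ne0$ held in $B$, its holders in $B$ form a connected set that contains the gate of $g$;
\item[(B2)] for all adjacent $u,v\in B$, if $x_u\in I_v(x_v)$ then $x_u=x_v$.
\end{itemize}
Indeed, (S3) implies (B1), because a path between two vertices of a block stays in that block. Conversely, let $v\ne g$ hold $g$. Apply (B1) to the block of the first edge of a shortest path from $v$ to $g$. This joins $v$ through holders of $g$ to a holder closer to $g$, and repeating the step gives (S3). Given (S1) and (S3), both (S2) and (B2) hold at $v$ when $x_u\in\{0,v\}$, and otherwise they are equivalent by the definition of $I_v$.

\paragraph{Frames.}
Fix a block $B$. A \emph{frame} is a sequence of disjoint intervals of the axis, ordered from left to right. Each interval is either a single \emph{starred} point or is labeled by a part of $B$. Two consecutive intervals are never labeled by the same part. An interval is \emph{foreign} to $v\in B$ unless it is labeled by her part. The frame \emph{allows} the value $y$ for $v$ if both of the following hold.
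\begin{itemize}
\item[(A1)] $I_v(y)$ contains no endpoint of an interval foreign to $v$, except possibly $y$.
\item[(A2)] Either $y=0$; or $y$ is starred; or $v$ is the gate of $y$, the value $y$ lies in an interval $J$ labeled by the part of $v$, and $y\notin I_z(0)$ for all $z\in B\cap J$ outside that part.
\end{itemize}

\begin{lemma}\label{lem:frame}
An assignment $x$ on $B$ satisfies (B1) and (B2) if and only if, for some frame, $x_v$ is allowed for each $v\in B$, and each starred point is held by its gate and by a neighbor of its gate in $B$.
\end{lemma}

\begin{proof}
Assume (B1) and (B2). Call a nonzero value held in $B$ \emph{private} if it has a single holder in $B$, and \emph{public} otherwise. The holders of a public value are connected, so they meet two parts, and all of $B$ sees it. Sort the nonzero values held in $B$. Star the public ones. Replace each maximal run of private values held in one part by the interval that it spans, labeled by that part. This is a frame, and (B1) gives the condition on starred points.

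Each voter sees all endpoints of the intervals foreign to her, so (A1) follows from (B2). For (A2), let $x_v$ be private and lie in $J$, and let $z\in B\cap J$ be outside the part of $v$. Then $x_z\notin J$. If $x_z\neq0$, the interval $I_z(x_z)$ contains $z$ and $x_z$, hence an endpoint of $J$, contradicting (A1). So $x_z=0$, and (B2) gives $x_v\notin I_z(0)$.

Conversely, suppose that such a frame exists. By (A2), a nonzero value that is not starred is held only by its gate. The holders of a starred point include its gate and meet two parts. This gives (B1).

For (B2), let $u,v$ be adjacent with $x_u\in I_v(x_v)$. If $x_u$ is starred, then $x_u=x_v$ by (A1). Otherwise $x_u$ lies in an interval $J$ labeled by the part of $u$. By (A2) we have $x_v\notin J$. So by (A1), $I_v(x_v)$ contains no endpoint of $J$. As it meets $J$, it is contained in $J$. Therefore $v\in J$ and $x_v=0$, which contradicts (A2) for $u$.
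\end{proof}

The \emph{window} of a frame at position $t$ consists of the interval containing $t$, if there is one, and the four nearest intervals lying entirely on each side of $t$ (or all of them, if there are fewer). Whether $y$ is allowed for $v$ can be tested in the window at $v$. Indeed, if $I_v(y)$ meets an interval outside this window, then it contains four consecutive intervals of the window. At least two of them are foreign to $v$, so (A1) already fails in the window. Otherwise, intervals outside the window play no role in (A1) or (A2). In particular, a voter can hold a starred point only if it lies in her window.

\paragraph{The recursion.}
Root $G$ at a voter. Let $T_v$ be the set of voters all of whose paths to the root contain $v$; thus $v\in T_v$. Consider the assignments on $T_v$ that satisfy (S1), satisfy (B1) and (B2) in all blocks inside $T_v$, and give no nonzero value to more than $W$ voters. Let $A_v(y,h)$ be the least cost of such an assignment in which $x_v=y$ and exactly $h$ voters hold $y$, or $+\infty$ if there is none. The optimum we seek is the least entry of the table of the root.

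If (B1) holds in all blocks inside $T_c$, then the holders in $T_c$ of any value $g\ne0$ are connected. This follows by the argument given for (S3), heading for $g$ if $g\in T_c$ and for $c$ otherwise. Consequently, for $v\in T_c$, a nonzero value held both in $T_v$ and elsewhere in $T_c$ is held by $v$. Thus the tables contain all the information needed to enforce the bound $W$.

To compute $A_c$, fix $x_c=y$ and a block $B\subseteq T_c$ containing $c$. The sets $T_v$ for $v\in B\setminus\{c\}$ are disjoint, and their tables are known by induction. We must choose a pair $(x_v,h_v)$ for each such $v$, at cost $A_v(x_v,h_v)$. The \emph{load} of a value is the sum of $h_v$ over its holders in $B\setminus\{c\}$. For each $h$, we need the least total cost such that (B1) and (B2) hold in $B$, every nonzero value has load at most $W$, and $y$ has load $h$.

By Lemma~\ref{lem:frame}, this is a shortest path problem. Scan the positions $t=1,\dots,n$, choosing each interval of the frame when it enters the window. A state records:
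\begin{itemize}
\item the position $t$, the window at $t$, and the load of $y$ so far;
\item for each starred point of the window, its load so far, whether its gate holds it, and whether a neighbor of its gate holds it.
\end{itemize}
At $t=c$, check that $y$ is allowed. At any other $t\in B$, choose a pair $(x_t,h_t)$ with $x_t$ allowed, and pay its cost. In both cases, update the record. When a starred point leaves the window or the scan ends, check its load and its two flags. A nonzero value that is not starred has one holder, so the tables already bound its load. A window has at most nine intervals, so there are polynomially many states and transitions.

Finally, $A_c(y,h)$ is $\kappa_c(y)$ plus the least sum of the results for the blocks $B\subseteq T_c$ containing $c$, over loads of $y$ that add up to $h-1$. We compute it by adding one block at a time, and we set it to $+\infty$ if $f^*_c\succ_c y$, or if $y\ne0$ and $h>W$. Storing the optimal choices yields an optimal equilibrium.

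\textbf{MINDIS}, \textbf{MINABST} and \textbf{MEMB} are obtained with $W=n$. The cost is, respectively, the rank of the value, one for holding $0$, and one if the designated voter does not hold herself. For \textbf{MINMAXVP}, take the least feasible $W$.\qed

\section{Appendix of Section~\ref{sec:aligned}}

\subsection{Proof of Lemma~\ref{lem:compare}}

We first prove two implications, for $L,R\subseteq(k,k')$ and $L',R'\subseteq(k,i)$:
\begin{align}
L'\subseteq L&\ \Longrightarrow\ \psi_{kk'}(L)\cap(k,i)\subseteq\psi_{ki}(L'),\label{eq:c1}\\
R\cap(k,i)\subseteq R'&\ \Longrightarrow\ \varphi_{ki}(R')\subseteq\varphi_{kk'}(R).\label{eq:c2}
\end{align}
Both use two facts about a voter $w\in(k,i)$. She prefers $i$ to $k'$, and if she has a neighbor at or to the right of $i$, then she is adjacent to $i$.

For \eqref{eq:c1}, take a path of relays from $k'$ to a voter of $(k,i)$. Keep the part that follows its last vertex at or to the right of $i$. This part starts at a neighbor of $i$. Each voter $w$ on it accepts $k'$, hence $i$. If $w$ has a neighbor in $L'\cup\{k\}$, then $i\succ_w k'\succ_w k$. So this part consists of relays of $i$.

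For \eqref{eq:c2}, let $w$ be a relay of $k$ in $(k,i)$ with respect to $R'$. If she has a neighbor in $R\cup\{k'\}$, then she has one in $R'\cup\{i\}$, so $k\succ_w i\succ_w k'$. Hence she is a relay of $k$ in $(k,k')$ with respect to $R$.

To prove (a), apply \eqref{eq:c1} with $L=L'=L_{ki}$. This gives $\psi_{kk'}(L_{ki})\cap(k,i)\subseteq R_{ki}$. By \eqref{eq:c2},
\[
L_{ki}=\varphi_{ki}(R_{ki})\subseteq\varphi_{kk'}(\psi_{kk'}(L_{ki})).
\]
So $L_{ki}$ is contained in the greatest fixed point $L_{kk'}$. A second use of \eqref{eq:c1} gives $R_{kk'}\cap(k,i)\subseteq R_{ki}$.

Reversing the axis turns \eqref{eq:c1} and \eqref{eq:c2} into the following implications, for $L'',R''\subseteq(i,k')$:
\begin{align}
R''\subseteq R&\ \Longrightarrow\ \varphi_{kk'}(R)\cap(i,k')\subseteq\varphi_{ik'}(R''),\label{eq:c3}\\
L\cap(i,k')\subseteq L''&\ \Longrightarrow\ \psi_{ik'}(L'')\subseteq\psi_{kk'}(L).\label{eq:c4}
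\end{align}
To prove (b), put $L''=L_{kk'}\cap(i,k')$. By \eqref{eq:c4}, $\psi_{ik'}(L'')\subseteq R_{kk'}$. By \eqref{eq:c3},
\[
L''=\varphi_{kk'}(R_{kk'})\cap(i,k')\subseteq\varphi_{ik'}(\psi_{ik'}(L'')).
\]
So $L''\subseteq L_{ik'}$, and a second use of \eqref{eq:c4} gives $R_{ik'}\subseteq R_{kk'}$.\qed

\end{document}
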